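# Embedded Subgraph Algorithms Beyond Gaussian Models: Exact Convergence Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of computing the mode of a graphical model with log-concave factors. Chandrasekaran, Johnson and Willsky proved that the Embedded Trees iteration converges along every sequence of subgraphs when the model is Gaussian and walk-summable. We remove the Gaussian assumption and find the exact range of relaxation parameters $\theta\in(0,1]$ for which this guarantee survives. For scalar variables and pairwise factors, the unrelaxed iteration always converges, with no need for diagonal dominance. For vector variables or larger factors, the guarantee holds if and only if $\theta\le(1+\kappa^{-1/2})/r$. Here $r$ bounds the size of a factor, and $\kappa\in[1,\infty]$ bounds the variation of its curvature. Above this threshold we construct periodic orbits in models with at most one non-Gaussian factor. For smooth factors we also obtain linear rates that do not depend on the number of variables.

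## 1 Introduction

Graphical models with convex energies arise in robust estimation, image restoration and sensor networks. Their modes are much easier to compute on trees than on general graphs. The Embedded Trees (ET) algorithm [1] exploits this by repeatedly solving a problem on a tractable subgraph, with the omitted edges evaluated using the previous estimate. Chandrasekaran, Johnson and Willsky [2, 3] showed that in walk-summable Gaussian models the subgraph may change arbitrarily between iterations. This freedom is what makes adaptive subgraph selection safe. Their proof expands the mean as a sum over walks, and so relies on linearity.

We ask how much of this freedom remains in non-Gaussian models. A Gaussian model is walk-summable exactly when its energy splits into strictly convex quadratic node terms and convex quadratic edge terms [4]. We keep the convexity and allow non-quadratic terms, variables of dimension up to $k$, and factors on up to $r$ variables. A parameter $\kappa$ measures how far the factors are from quadratic, with $\kappa=1$ for quadratics and $\kappa=\infty$ imposing no restriction. Each iteration moves a fraction $\theta\in(0,1]$ of the way to the subgraph solution. We prove that convergence holds for all such models and *all* sequences of subgraphs if and only if

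$$
\theta\le\theta^*(k,r,\kappa)\triangleq
\begin{cases}
1, & (k,r)=(1,2),\\[2pt]
(1+\kappa^{-1/2})/r, & \text{otherwise.}
\end{cases}
\tag{1}
$$

The theorem of [2] is the case of quadratic potentials with $k=1$, $r=2$ and $\theta=1$. By (1), it extends unchanged to scalar pairwise convex models. For two-dimensional variables, an arbitrarily small departure from Gaussianity can destroy it, and (1) gives the exact relaxation that restores it.

Earlier guarantees for undamped nonlinear iterations of this kind typically assume scaled diagonal dominance or monotonicity. Examples include asynchronous coordinate minimization [5] and the min-sum algorithm [6, 7]. Our scalar class strictly contains the scaled diagonally dominant pairwise models. Ding, Maros and Scutari [8] analyze a damped message-passing method on a fixed partition into trees. They allow more general objectives, with step sizes restricted by the partition and by curvature constants.

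Two of our tools are borrowed. Step sizes governed by factor size, and the averaging argument behind them, are familiar from parallel coordinate methods [9, 10]. The sufficiency of $\theta\le1/r$ is essentially that argument. Nested boxes are a standard device for asynchronous iterations [5]. The contributions here are the dependence on $\kappa$, the matching counterexamples, and the convergence of unrelaxed ET in the scalar case, which rests on an inequality for convex functions on a rectangle.

## 2 Background

Let $V$ be a finite set of nodes. Let $\mathcal E$ be a set of subsets of $V$, each of size at least two, which we call edges. Node $s$ carries a variable $x_s\in\mathbb R^{k_s}$. We seek the mode $x^*$ of $p(x)\propto e^{-F(x)}$, where

$$
F(x)=\sum_{s\in V}f_s(x_s)+\sum_{\alpha\in\mathcal E}f_\alpha(x_\alpha).
\tag{2}
$$

### 2.1 Convex decompositions

For $k\ge1$, $r\ge2$ and $\kappa\in[1,\infty]$, let $\mathcal M(k,r,\kappa)$ be the class of models having a representation (2) with $k_s\le k$, $|\alpha|\le r$, and the following properties.

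- **(C1)** Each $f_s$ is proper, lower semicontinuous and $m_s$-strongly convex for some $m_s>0$. It may be nonsmooth or take the value $+\infty$.
- **(C2)** Each $f_\alpha$ is finite, convex and differentiable, and hence continuously differentiable.
- **(C3)** Let $\psi(t)$ be the restriction of $f_\alpha$ to a line along which only one variable $x_s$ moves. There is $c\ge0$, depending on the line, such that all difference quotients of $\psi'$ lie in $[c,\kappa c]$. For $\kappa=\infty$ this condition is omitted.

Such an $F$ has a unique minimizer. Every objective below is a differentiable convex function plus a sum of convex node terms. A point in the domain therefore minimizes it if and only if it is optimal in each variable separately.

**Walk-summable models.** Let $F=\frac12x^TJx-h^Tx$, where $J=I-R$ has unit diagonal. Write $\bar R$ for the entrywise absolute value of $R$, and suppose $\varrho(\bar R)<1$. Let $w>0$ be a Perron vector of $\bar R$ on each connected component. As in [4], put

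$$
L_{st}=|R_{st}|\frac{w_t}{w_s},\qquad
f_{st}=\tfrac12L_{st}x_s^2-R_{st}x_sx_t+\tfrac12L_{ts}x_t^2,\qquad
f_s=\tfrac12m_sx_s^2-h_sx_s,
\tag{3}
$$

where $m_s=1-\sum_tL_{st}\ge1-\varrho(\bar R)$. This places the model in $\mathcal M(1,2,1)$.

### 2.2 Embedded Trees algorithm

Given a subgraph $\mathcal S\subseteq\mathcal E$ and an estimate $x$, define

$$
F_{\mathcal S}(z;x)=\sum_sf_s(z_s)+\sum_{\alpha\in\mathcal S}f_\alpha(z_\alpha)
+\sum_{\alpha\notin\mathcal S}\ \sum_{s\in\alpha}f_\alpha(z_s,x_{\alpha\setminus s}).
$$

Edges outside $\mathcal S$ are called *cut*. They contribute only node terms, so $F_{\mathcal S}(\cdot\,;x)$ is a model on $\mathcal S$. For a sequence $\{\mathcal S_n\}$ and a parameter $\theta\in(0,1]$, the ET iteration is

$$
z^{(n)}=\arg\min_zF_{\mathcal S_n}(z;x^{(n-1)}),\qquad
x^{(n)}=(1-\theta)x^{(n-1)}+\theta z^{(n)}.
\tag{4}
$$

An initial guess is any point with $F(x^{(0)})<\infty$. In a Gaussian model with the splitting $J=J_{\mathcal S}-K_{\mathcal S}$ of [2], the first step reads $J_{\mathcal S_n}z^{(n)}=K_{\mathcal S_n}x^{(n-1)}+h$. Thus $\theta=1$ gives the iteration studied there.

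Moving a finite function of $x_s$ alone between $f_s$ and an incident $f_\alpha$ changes $F_{\mathcal S}(\cdot\,;x)$ by a constant. Such moves do not affect (4), so the algorithm need not know the convex decomposition.

## 3 Convergence Analysis of the Embedded Trees algorithm

This section establishes (1) through three propositions. The first is a descent estimate, the second treats scalar pairwise models, and the third shows that no larger $\theta$ is possible.

### 3.1 Descent of the energy

**Proposition 1** *In a model of $\mathcal M(k,r,\kappa)$, let $r\theta\le1+\kappa^{-1/2}$. Then $x^{(n)}\to x^*$ for every sequence of subgraphs and every initial guess.*

**Proof.** Consider one iteration, with subgraph $\mathcal S$, estimate $x$ and solution $z=x+\delta$. Put

$$
\sigma=1\ \text{ if }r\theta\le1,\qquad
\sigma=\frac{1-\kappa(r\theta-1)^2}{r\theta}\ \text{ otherwise},
\tag{5}
$$

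so that $0\le\sigma\le1$. Let $H=\sum_sf_s+\sum_{\alpha\in\mathcal S}f_\alpha$. For each cut edge $\alpha$ and each $s\in\alpha$, let

$$
\psi_{\alpha s}(t)=f_\alpha(x_s+t\delta_s,x_{\alpha\setminus s}),\qquad
D_{\alpha s}(t)=\psi_{\alpha s}(t)-\psi_{\alpha s}(1)-(t-1)\psi'_{\alpha s}(1).
$$

Optimality of $z$ gives $\xi\in\partial H(z)$ with $\xi\cdot\delta+\sum\psi_{\alpha s}'(1)=0$. Define

$$
G_{\rm in}=H(x)-H(z)+\xi\cdot\delta\ \ge\ \tfrac12\sum_sm_s|\delta_s|^2,\qquad
G_{\rm cut}=\sum D_{\alpha s}(0)\ \ge\ 0.
$$

*Retained terms*: By convexity, $H(x+\theta\delta)-H(x)\le\theta(\xi\cdot\delta-G_{\rm in})$.

*Cut terms*: Fix a cut edge $\alpha$ and put $\tau=|\alpha|\theta\le r\theta$. If $\tau\le1$, convexity and $D_{\alpha s}(1)=0$ give $D_{\alpha s}(\tau)\le(1-\tau)D_{\alpha s}(0)$. If $\tau>1$, then $\kappa$ is finite, and (C3) gives

$$
D_{\alpha s}(\tau)\le\tfrac12\kappa c(\tau-1)^2\le\kappa(\tau-1)^2D_{\alpha s}(0).
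$$

In both cases $D_{\alpha s}(\tau)-D_{\alpha s}(0)\le-\sigma\tau D_{\alpha s}(0)$. The point $x_\alpha+\theta\delta_\alpha$ is the average of the $|\alpha|$ points $(x_s+\tau\delta_s,x_{\alpha\setminus s})$. Hence

$$
f_\alpha(x_\alpha+\theta\delta_\alpha)-f_\alpha(x_\alpha)
\le\frac1{|\alpha|}\sum_{s\in\alpha}\big[\psi_{\alpha s}(\tau)-\psi_{\alpha s}(0)\big]
\le\theta\sum_{s\in\alpha}\big[\psi'_{\alpha s}(1)-\sigma D_{\alpha s}(0)\big].
$$

Adding all terms, we obtain

$$
F(x+\theta\delta)\le F(x)-\theta\,(G_{\rm in}+\sigma G_{\rm cut}).
\tag{6}
$$

*Limit points*: By (6), the iterates are bounded and $\delta^{(n)}=z^{(n)}-x^{(n-1)}$ tends to zero. Optimality of $z^{(n)}$ at node $s$ says that $-\sum_{\alpha\ni s}\nabla_sf_\alpha\in\partial f_s(z^{(n)}_s)$, where each gradient is evaluated within distance $|\delta^{(n)}|$ of $x^{(n-1)}_\alpha$. The gradients are continuous and $\partial f_s$ has closed graph. Every limit point therefore satisfies the optimality conditions of $F$, and equals $x^*$. $\square$

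### 3.2 Scalar pairwise models

For $\kappa=\infty$ and $r=2$, Proposition 1 requires $\theta\le\frac12$. To reach $\theta=1$ we track a box containing the iterates, using the following inequality.

**Lemma 1** *Let $f:\mathbb R^2\to\mathbb R$ be convex and differentiable. In a rectangle $[l_1,u_1]\times[l_2,u_2]$ with side lengths $d_i=u_i-l_i$, let $p_i^+$ and $p_i^-$ be any points whose $i$th coordinates are $u_i$ and $l_i$ respectively. Then*

$$
\sum_{i=1}^2d_i\big[\partial_if(p_i^+)-\partial_if(p_i^-)\big]\ge0.
$$

**Proof.** If a side length vanishes, this is monotonicity of the derivative along a line. Otherwise rescale to the unit square and write

$$
p_1^+=(1,a),\quad p_1^-=(0,a'),\quad p_2^+=(b,1),\quad p_2^-=(b',0).
$$

By continuity we may assume $a,a',b,b'\in(0,1)$. Then $p_1^+-p_1^-$ and $p_2^+-p_2^-$ are linearly independent. Subtracting an affine function does not change the sum, so we may arrange that $f(p_2^\pm)=0$ and $f(p_1^\pm)=v$. By exchanging the coordinates if necessary, assume $v\ge0$. By reflecting the first coordinate if necessary, assume $t=b-b'\ge0$.

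Let $e=1-ab-(1-a)b'>0$. Direct calculation gives

$$
a(p_1^+-p_2^+)+(1-a)(p_1^+-p_2^-)=(e,0),\qquad
(1-b)(p_2^+-p_2^-)+t(p_2^+-p_1^+)=(0,e).
$$

Applying $\nabla f(p)\cdot(p-q)\ge f(p)-f(q)$ to each term yields $e\,\partial_1f(p_1^+)\ge v$ and $e\,\partial_2f(p_2^+)\ge-tv$. Since $t<1$, we have $\partial_1f(p_1^+)+\partial_2f(p_2^+)\ge0$.

A half-turn of the square exchanges $p_i^+$ with $p_i^-$ and preserves $t$ and $v$. The same argument thus gives $-\partial_1f(p_1^-)-\partial_2f(p_2^-)\ge0$. Adding the two inequalities proves the lemma. $\square$

Now fix a model in $\mathcal M(1,2,\infty)$ and write $f_{ts}(b,a)=f_{st}(a,b)$. With sums over the neighbors of $s$, define

$$
\Gamma_s(a,y)=\sum_t\partial_1f_{st}(a,y_t),\qquad
T_s(y)=\arg\min_a\Big[f_s(a)+\sum_tf_{st}(a,y_t)\Big].
$$

Thus $a=T_s(y)$ exactly when $-\Gamma_s(a,y)\in\partial f_s(a)$, and $T_s(x^*)=x_s^*$. For $a=T_s(y)$, strong convexity gives $|T_s(y')-a|\le|\Gamma_s(a,y')-\Gamma_s(a,y)|/m_s$. Hence $T_s$ is continuous.

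A *box* is a compact set $B=\prod_s[l_s,u_s]$ containing $x^*$, and $d(B)=u-l$ is its vector of widths. Let $T(B)$ be the box $\prod_sT_s(B)$, and call $B$ *invariant* if $T(B)\subseteq B$. For any points $y^{s+},y^{s-}\in B$, $s\in V$, we have

$$
\sum_sd_s\big[\Gamma_s(u_s,y^{s+})-\Gamma_s(l_s,y^{s-})\big]\ge0.
\tag{7}
$$

Indeed, the terms belonging to an edge $\{s,t\}$ form the sum in Lemma 1 for the points $(u_s,y_t^{s+})$, $(l_s,y_t^{s-})$, $(y_s^{t+},u_t)$ and $(y_s^{t-},l_t)$.

**Proposition 2** *In a model of $\mathcal M(1,2,\infty)$, we have $x^{(n)}\to x^*$ for every $\theta\in(0,1]$, every sequence of subgraphs and every initial guess.*

**Proof.** The argument has four stages.

*Trapping*: We claim that if $B$ is invariant and $x^{(n-1)}\in B$, then $z^{(n)}\in T(B)$. Let $\bar z$ minimize $F_{\mathcal S_n}(\cdot\,;x^{(n-1)})$ over $B$. With the other coordinates fixed at $\bar z$, the unconstrained minimizer in coordinate $s$ is $T_s(y)$, where $y_t=\bar z_t$ on retained edges and $y_t=x_t^{(n-1)}$ otherwise. This value lies in $[l_s,u_s]$, so it equals $\bar z_s$. Thus $\bar z$ is optimal in each variable without the constraint. It follows that $z^{(n)}=\bar z\in T(B)$.

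*Initial box*: Let $A_0$ be a box containing $x^{(0)}$. Let $A_{j+1}$ be the smallest box containing $A_j\cup T(A_j)$. Consider an upper endpoint $u_s$ of $A_j$. If it exceeds that of $A_0$, then $u_s=T_s(y^{s+})$ for some $y^{s+}\in A_j$. Strong monotonicity of $\partial f_s$ then gives

$$
\Gamma_s(u_s,y^{s+})\le\Gamma_s(x_s^*,x^*)-m_s(u_s-x_s^*).
$$

Otherwise $u_s$ is the fixed endpoint of $A_0$, and we take $y^{s+}=x^*$. Treat lower endpoints in the same way. For a constant $C$ independent of $j$, we then have in all cases

$$
\Gamma_s(u_s,y^{s+})\le C-m_s(u_s-x_s^*),\qquad
\Gamma_s(l_s,y^{s-})\ge-C+m_s(x_s^*-l_s).
$$

By (7), $\sum_sm_sd_s^2\le2C\sum_sd_s$, so the increasing boxes $A_j$ are uniformly bounded. The closure $B_0$ of their union is invariant, by continuity of $T$.

*Nesting*: Put $B_n=(1-\theta)B_{n-1}+\theta T(B_{n-1})$. If $B_{n-1}$ is invariant, then $T(B_{n-1})\subseteq B_n\subseteq B_{n-1}$, so $B_n$ is invariant too. The trapping property and induction give $x^{(n)}\in B_n$.

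*Collapse*: Write $\bigcap_nB_n=\prod_s[l_s,u_s]$. The recursion for the upper endpoints shows that $\max T_s(B_n)\to u_s$. By compactness and continuity, $u_s=T_s(y^{s+})$ for some $y^{s+}\in\bigcap_nB_n$. Likewise $l_s=T_s(y^{s-})$. Strong monotonicity gives

$$
\Gamma_s(u_s,y^{s+})-\Gamma_s(l_s,y^{s-})\le-m_sd_s.
$$

Now (7) forces $d=0$, so the boxes shrink to $x^*$. $\square$

### 3.3 Periodic orbits

Above the threshold, one long step across a cut factor can add more energy than the subgraph problem accounts for. We use the changing subgraph to steer the iterates around a loop that repeats this step.

**Proposition 3** *Let $(k,r)\ne(1,2)$ and $(1+\kappa^{-1/2})/r<\theta\le1$. Some model in $\mathcal M(k,r,\kappa)$ has a periodic sequence of subgraphs for which (4) has a nonconstant periodic orbit. At most one potential is non-quadratic. If $k\ge2$, all the subgraphs are forests.*

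**Proof.** Put $\tau=r\theta$. If $\kappa=\infty$, replace it by a large finite value. In every case $\tau>1$ and $\kappa(\tau-1)^2>1$. Let $\varphi(t)=t^2/2$ for $t\le0$ and $\varphi(t)=\kappa t^2/2$ for $t\ge0$. All sequences below have period $p$. Superscripts denote time, and a hat denotes a component of $z^{(n)}$.

*A scalar loop*: Set

$$
a^0=-\frac1r,\qquad \delta_a^1=1,\qquad \delta_a^n=-\frac1{p-1}\ \ (2\le n\le p),\qquad a^n=a^{n-1}+\theta\delta_a^n.
$$

The increments sum to zero. Let $g^n=\varphi'(ra^{n-1}+\delta_a^n)$ and $W=\sum_{n=1}^pg^n\delta_a^n$. We have $g^1=0$. During the remaining steps, $ra^n$ descends uniformly from $\tau-1$ to $-1$. As $p\to\infty$, therefore,

$$
W\to-\frac1\tau\int_{-1}^{\tau-1}\varphi'(t)\,dt=\frac{1-\kappa(\tau-1)^2}{2\tau}<0.
$$

Fix $p$ with $W<0$.

*A planar loop*: Set $\delta_b^n=W/p-g^n\delta_a^n$, $b^0=0$ and $b^n=b^{n-1}+\theta\delta_b^n$. These increments also sum to zero. Write

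$$
u^n=(a^n,b^n),\qquad \delta^n=(\delta_a^n,\delta_b^n),\qquad \hat u^n=u^{n-1}+\delta^n.
$$

Since $(g^n,1)\cdot\delta^n=W/p<0$, we can fix $\mu>0$ so small that

$$
\nu_n\triangleq(g^n,1)+\mu\hat u^n\qquad\text{satisfies}\qquad\nu_n\cdot\delta^n<0\quad\text{for all }n.
$$

*The model*: Take variables $u_i=(a_i,b_i)$ and scalars $w_{ij},v_{ij}$, for $1\le i\le r$ and $1\le j\le p$. With constants $K,M_j>0$ to be chosen, let

$$
F=\varphi\Big(\sum_ia_i\Big)+\sum_i\Big[b_i+\frac\mu2|u_i|^2
+\sum_j\Big(\frac K2(w_{ij}-\nu_j\cdot u_i)^2+\frac{M_j}2(v_{ij}-w_{ij})^2\Big)\Big].
$$

At time $n$, cut the factor $\varphi$ and the edges $\{w_{ij},v_{ij}\}$ with $j\equiv n\pmod p$. Retain all other edges.

If $k\ge2$, regard each $u_i$ as one node. The retained subgraphs are then forests. If $k=1$ and $r\ge3$, regard $a_i$ and $b_i$ as separate nodes. The edges $\{a_i,b_i,w_{ij}\}$ are never cut, so the iteration is the same in both cases.

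To verify (C1)–(C3), use the node potentials $b_i+\frac\mu4|u_i|^2$, $\epsilon w_{ij}^2$ and $\epsilon v_{ij}^2$, together with $\varphi$ and the edge potentials

$$
\frac K2(w_{ij}-\nu_j\cdot u_i)^2+\frac\mu{4p}|u_i|^2-3\epsilon w_{ij}^2,\qquad
\frac{M_j}2(v_{ij}-w_{ij})^2+2\epsilon w_{ij}^2-\epsilon v_{ij}^2.
$$

The first quadratic is convex for small $\epsilon>0$, because it is positive definite at $\epsilon=0$. The second is convex for $0<\epsilon\le M_j/4$. The factor $\varphi$ satisfies (C3). We have moved only single-variable terms, so we may compute the iteration from the original expression for $F$.

*The orbit*: All $r$ copies follow the same orbit, and we drop the index $i$. Let $\chi_j^n$ equal $1$ if $n\equiv j$ and $0$ otherwise. For any periodic input $\hat y$, the recursion $y^n=(1-\theta)y^{n-1}+\theta\hat y^n$ has a unique periodic solution, which is linear in the input. For the input $\chi_j$, its value at time $j-1$ is

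$$
\omega=\frac{\theta(1-\theta)^{p-1}}{1-(1-\theta)^p}\in[0,1].
$$

Let $w_j^n$ be the solution for the input $\hat w_j^n=\nu_j\cdot\hat u^n+\chi_j^n/K$. Then

$$
D_j\triangleq\hat w_j^j-w_j^{j-1}=\nu_j\cdot\delta^j+(1-\omega)/K.
$$

Choose $K$ so large that every $D_j$ is negative. Let $v_j^n$ be the solution for the input $\hat v_j^n=\hat w_j^n-D_j\chi_j^n$. By linearity, $w_j^{j-1}-v_j^{j-1}=\omega D_j$. Finally, set $M_j=-1/((1+\omega)D_j)>0$.

*Verification*: We check that the gradient of the subgraph objective at time $n$ vanishes at the hatted values.

- In $u$, it is $(g^n,1)+\mu\hat u^n-\sum_j\nu_j\chi_j^n=0$.
- In $w_j$ and $v_j$ for $j\not\equiv n$, it vanishes because $\hat v_j^n=\hat w_j^n=\nu_j\cdot\hat u^n$.
- In $v_j$ for $j\equiv n$, it is $M_j(\hat v_j^j-w_j^{j-1})=0$.
- In $w_j$ for $j\equiv n$, it is $1+M_j(\hat w_j^j-v_j^{j-1})=1+M_j(1+\omega)D_j=0$.

The hatted values are thus the unique minimizer $z^{(n)}$, and the periodic sequence obeys (4). It is nonconstant because $a^1-a^0=\theta$. $\square$

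### 3.4 The exact threshold

**Theorem 1** *Let $k\ge1$, $r\ge2$, $\kappa\in[1,\infty]$ and $\theta\in(0,1]$. The iteration (4) converges to $x^*$ for every model in $\mathcal M(k,r,\kappa)$, every sequence of subgraphs and every initial guess if and only if $\theta\le\theta^*(k,r,\kappa)$.*

**Proof.** For $(k,r)=(1,2)$, apply Proposition 2. In all other cases, Proposition 1 gives sufficiency and Proposition 3 gives necessity. $\square$

## 4 Rates of convergence

In this section we also assume that $\nabla_sf_\alpha$ is $L_{\alpha s}$-Lipschitz in $x_s$, with $L_{\alpha s}>0$. Define

$$
L_s(\mathcal S)=\sum_{\alpha\notin\mathcal S,\ \alpha\ni s}L_{\alpha s},\qquad
\gamma(\mathcal S)=\min_s\frac{m_s}{m_s+L_s(\mathcal S)}.
$$

Only cut edges enter these quantities, so the following bound rewards subgraphs that retain the strong edges.

**Theorem 2** *Under the hypotheses of Proposition 1, with $\sigma$ as in (5) and $\gamma_n=\gamma(\mathcal S_n)$,*

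$$
F(x^{(n)})-F(x^*)\le\big(1-\theta\gamma_n\max\{\sigma,\gamma_n\}\big)\big(F(x^{(n-1)})-F(x^*)\big).
$$

**Proof.** Use the notation of Proposition 1, and abbreviate $L_s(\mathcal S)$ and $\gamma(\mathcal S)$ to $L_s$ and $\gamma$. Let

$$
\Delta=F_{\mathcal S}(x;x)-F_{\mathcal S}(z;x)=G_{\rm in}+G_{\rm cut}.
$$

We have $G_{\rm cut}\le\frac12\sum_sL_s|\delta_s|^2$ and $\gamma L_s\le(1-\gamma)m_s$, so $G_{\rm in}\ge\gamma\Delta$. By (6), the energy falls by at least $\theta\max\{\sigma,\gamma\}\Delta$.

For any $y$, bound each cut term above by its quadratic expansion at $x$, and then use convexity of $f_\alpha$. This gives

$$
-\Delta\le F_{\mathcal S}(y;x)-F_{\mathcal S}(x;x)\le F(y)-F(x)+\tfrac12\sum_sL_s|y_s-x_s|^2.
$$

Take $y=x+\gamma(x^*-x)$. By strong convexity, the right side is at most

$$
-\gamma\big(F(x)-F(x^*)\big)+\frac\gamma2\sum_s\big(\gamma L_s-(1-\gamma)m_s\big)|x_s-x_s^*|^2.
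$$

The last sum is nonpositive, so $\Delta\ge\gamma(F(x)-F(x^*))$. $\square$

For scalar pairwise models we obtain a rate up to $\theta=1$, using a quantitative form of Lemma 1.

**Lemma 2** *In Lemma 1, suppose that $\partial_if$ is $L_i$-Lipschitz in $x_i$, with $L_i>0$. Let $\omega_i$ be the maximum minus the minimum of $L_ix_i-\partial_if(x)$ over the rectangle. Then $\sum_i\omega_i^2/L_i\le\sum_iL_id_i^2$.*

**Proof.** Rescale the coordinates so that $L_1=L_2=1$. Then

$$
f(p+v)\le\tfrac12f(p+2v_1e_1)+\tfrac12f(p+2v_2e_2)\le f(p)+\nabla f(p)\cdot v+|v|^2.
$$

We use two standard facts about conjugates [11, Theorem 18.15]. This upper bound makes $f^*$ strongly convex with modulus $\frac12$, and the conjugate of a closed proper strongly convex function is finite and differentiable. For $0<t<\frac12$, the function $g=(f^*-\frac t2|\cdot|^2)^*$ is therefore convex and differentiable. Since $p\in\partial f^*(\nabla f(p))$, it satisfies $\nabla g(p-t\nabla f(p))=\nabla f(p)$.

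Let $p_i^+$ minimize $\partial_if$ on the side $x_i=u_i$, and let $p_i^-$ maximize it on the side $x_i=l_i$. Put $c_i=\partial_if(p_i^+)-\partial_if(p_i^-)$. For $0<t\le1$, the function $x_i-t\,\partial_if(x)$ is nondecreasing in $x_i$. Its maximum and minimum on the rectangle are thus attained at $p_i^+$ and $p_i^-$, and differ by $d_i-tc_i$. In particular, $\omega_i=d_i-c_i$.

It follows that the points $p_i^\pm-t\nabla f(p_i^\pm)$ lie on the four sides of a rectangle with side lengths $d_i-tc_i$. For $t<\frac12$, Lemma 1 applied to $g$ gives $\sum_i(d_i-tc_i)c_i\ge0$. Letting $t\uparrow\frac12$ yields $\sum_i(d_i-c_i)^2\le\sum_id_i^2$. $\square$

**Theorem 3** *In a model of $\mathcal M(1,2,\infty)$, let $L_s=L_s(\emptyset)$, $\gamma=\gamma(\emptyset)$ and $\|v\|^2=\sum_s(m_s+L_s)v_s^2$. For every $\theta\in(0,1]$ and every sequence of subgraphs,*

$$
\|x^{(n)}-x^*\|\le\gamma^{-1}(1-\theta\gamma)^n\,\|x^{(0)}-x^*\|.
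$$

**Proof.** Define the continuous maps

$$
P_s(y)=(\partial f_s+L_s\,\mathrm{id})^{-1}\big(L_sy_s-\Gamma_s(y_s,y)\big),
$$

and put $P(B)=\prod_sP_s(B)$. The inverse here is $(m_s+L_s)^{-1}$-Lipschitz, and $P_s(x^*)=x_s^*$.

*Contraction*: Write $L_{st}$ for $L_{\{s,t\}s}$. Let $\omega_{st}$ be the maximum minus the minimum of $L_{st}y_s-\partial_1f_{st}(y_s,y_t)$ on a box $B$. By the Cauchy–Schwarz inequality and Lemma 2,

$$
\|d(P(B))\|^2\le\sum_s\frac{(\sum_t\omega_{st})^2}{m_s+L_s}
\le(1-\gamma)\sum_{s}\sum_t\frac{\omega_{st}^2}{L_{st}}
\le(1-\gamma)\sum_sL_sd_s^2\le(1-\gamma)^2\|d(B)\|^2.
$$

*Comparison*: Suppose $P(B)\subseteq B$ and $y\in B$. The map $a\mapsto P_s(a,y_{V\setminus s})$ sends $[l_s,u_s]$ into itself, so it has a fixed point. That point satisfies the optimality condition defining $T_s(y)$. Hence $T(B)\subseteq P(B)$.

*Initial box*: Let $A_0$ be the box spanned by $x^{(0)}$ and $x^*$. Let $A_{j+1}$ be the smallest box containing $A_0\cup P(A_j)$. These boxes increase. Since $A_0$ and $P(A_j)$ share the point $x^*$,

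$$
\|d(A_{j+1})\|\le\|x^{(0)}-x^*\|+(1-\gamma)\|d(A_j)\|.
$$

The closure $C_0$ of their union therefore satisfies $P(C_0)\subseteq C_0$ and $\|d(C_0)\|\le\|x^{(0)}-x^*\|/\gamma$.

*Nesting*: Put $C_n=(1-\theta)C_{n-1}+\theta P(C_{n-1})$. As in Proposition 2, $P(C_n)\subseteq C_n$. The comparison and trapping properties give $x^{(n)}\in C_n$. Finally, $\|d(C_n)\|\le(1-\theta\gamma)\|d(C_{n-1})\|$ and $x^*\in C_n$. $\square$

The factor $1-\theta\gamma$ cannot be reduced. For the Gaussian decomposition (3), we have $\gamma=1-\varrho(\bar R)$. If $R\ge0$, every $\mathcal S_n$ is empty and the initial error is a Perron vector, then each iteration multiplies the error by exactly $1-\theta\gamma$.

## 5 Illustration

### 5.1 Scalar models

We first show that Proposition 2 covers the scaled diagonally dominant pairwise models of [6, 7]. These have $C^2$ potentials, and there are constants $M>0$, $\lambda<1$ and weights $w_s>0$ such that, everywhere,

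$$
\partial_{ss}F\ge M,\qquad\sum_{t\ne s}w_t|\partial_{st}F|\le\lambda w_s\,\partial_{ss}F.
$$

Set $q_{st}(a)=\sup_b\big[(w_t/w_s)|\partial_{12}f_{st}(a,b)|-\partial_{11}f_{st}(a,b)\big]$. The neighbors of $s$ vary independently, so $\sum_tq_{st}\le f_s''-(1-\lambda)M$. Each $q_{st}$ is lower semicontinuous and locally bounded below, and hence locally bounded. Move a second primitive of $q_{st}$ from $f_s$ to $f_{st}$. The node potentials become strongly convex. Along any line, each edge potential has a locally absolutely continuous derivative and an almost everywhere nonnegative second derivative, so it is convex.

The inclusion is strict. On a graph without isolated nodes, consider denoising with a smoothed group-sparsity penalty:

$$
F(x)=\tfrac12\sum_s(x_s-y_s)^2+\beta\sum_{\{s,t\}\in\mathcal E}\sqrt{1+x_s^2+x_t^2}.
$$

Given any weights, take a node $s$ of least weight. Set $x_s=4$, and set $x_t=2$ at its neighbors. Each incident edge has $|\partial_{12}f_{st}|-\partial_{11}f_{st}=3\beta/21^{3/2}$, which exceeds $1$ when $\beta\ge33$. Scaled diagonal dominance then fails for every choice of weights. Nevertheless, Theorem 3 applies for all $\beta>0$, with $m_s=1$ and $L_{st}=\beta$. If the maximum degree is $D$, unrelaxed ET converges along any sequence of subgraphs with rate at most $\beta D/(1+\beta D)$.

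### 5.2 Vector models

Suppose the edge potentials are $g_{st}(x_s-x_t)$ with $I\preceq\nabla^2g_{st}\preceq4I$. Then $\kappa=4$, and $\theta=\frac34$ is safe for every graph, dimension and sequence of subgraphs.

In pairwise vector models, the failure at $\theta=1$ is caused entirely by changing the subgraph. To see this, fix $\mathcal S$ and use a double cover, as in the treatment of the Jacobi method in [12]. With $H$ as in Proposition 1, the function $\Phi(z,x)=F_{\mathcal S}(z;x)+H(x)$ is symmetric and strongly convex, with minimizer $(x^*,x^*)$. The stationary iteration minimizes $\Phi$ alternately in its two arguments. With $m=\min_sm_s$,

$$
\Phi(x^{(n+1)},x^{(n)})\le\Phi(x^{(n)},x^{(n-1)})-\tfrac m2|x^{(n+1)}-x^{(n-1)}|^2.
$$

The iterates are therefore bounded and $x^{(n+1)}-x^{(n-1)}\to0$. Every limit point of $(x^{(n)},x^{(n-1)})$ then satisfies the optimality conditions in both arguments, so it equals $(x^*,x^*)$.

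Thus for every $\kappa>1$, Proposition 3 with $k=r=2$ and $\theta=1$ gives a model in which all stationary iterations converge while a periodic sequence of forests cycles.

## 6 Discussion

We have determined the relaxation parameters in $(0,1]$ for which the ET algorithm tolerates arbitrary sequences of subgraphs in convex-decomposable models. The guarantee known for walk-summable Gaussian models extends without relaxation to scalar pairwise models, with a sharp linear rate for smooth factors. For vector variables or larger factors, it holds exactly up to $(1+\kappa^{-1/2})/r$. Since the sequence is unrestricted, these guarantees cover every adaptive selection rule.

Several questions remain. The thresholds are worst-case values over a class, and a particular model or selection rule may permit longer steps. Our analysis assumes exact subgraph solutions, which in non-Gaussian models generally have to be approximated numerically. It also concerns the mode, and a comparable theory for non-Gaussian means and marginals would be of interest.
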